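# Database Matching Under Adversarial Column Deletions: How Many Designated Users Can Be Hidden?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakirtas and Erkip showed that a privacy mechanism which inspects a random database before deleting a $\delta$ fraction of its $n$ columns can defeat matching below the capacity $(1-\delta)H(X)$ of random deletions. Their mechanism spends its whole budget on one user. This work asks how many designated users a single deletion pattern can hide, for noiseless i.i.d. databases with a fixed entry distribution, a fixed budget and a positive growth rate. Below the rate $(1-\delta)H(X)$, the number is bounded. Between explicit single-letter thresholds it is determined up to an additive constant, and exactly when the one-user capacity is positive. At and above this rate, let $\epsilon$ be the probability that a fixed pattern hides a given user, and suppose that such a pattern leaves exponentially many users identifiable on average. If the entries are uniform, or if $\epsilon\to1$, the number is asymptotic to $H_b(\delta)\,n/\ln(1/\epsilon)$, where $H_b$ is the binary entropy. If the entries are non-uniform and $\epsilon\to0$, then $H_b(\delta)$ is replaced by a smaller Gaussian constant that is the same for every non-uniform distribution. If they are non-uniform and $\epsilon$ has a limit in $(0,1)$, the number is of order $n$, with a constant that is not determined here. In particular, as long as random deletions leave a constant fraction of the $m$ users identifiable, a prescribed group can be hidden in full only if it has $O(\log m)$ members.

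## I. Introduction

Removing the names from a table of user records offers little protection when its rows can be aligned with a second table in which the identities are known [1]. The limits of such attacks have been studied under the name of database matching. In [2], Cullina *et al.* gave conditions for recovering the whole alignment. In [3], Shirani *et al.* measured the size of a database by its growth rate and found the rates at which almost all rows can be matched. In [4], [5], Bakirtas and Erkip added synchronization errors. For noiseless i.i.d. entries and columns deleted at random with probability $\delta$, their matching capacity is $(1-\delta)H(X)$.

In [6], and again in [5, Sec. V-A], the same authors let a privacy-preserving adversary choose the deleted columns after seeing the data. The capacity stated in [6] is $D(\delta\|1-\hat q)$, where $\hat q$ is the probability that two independent entries are equal. This is smaller than $(1-\delta)H(X)$, and they concluded that adversarial deletions give better privacy than random ones. The error event behind this formula is that some pattern makes *one* given row equal to another row. In a published table, however, the same columns are missing for everybody.

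Our objective is to find how far the advantage extends beyond one user. We study the largest number $k^*$ of designated users that one pattern can hide. Theorem 2 shows that $k^*$ is bounded below the rate $(1-\delta)H(X)$ and gives single-letter thresholds for it. Theorem 1 treats the higher rates, as long as a fixed pattern leaves exponentially many users identifiable. It gives $k^*$ with its exact leading constant, except in one critical window for non-uniform entries, where it gives the order. We know of no earlier result on hiding several designated users in this model.

The closest mathematical work concerns the binary perceptron, which asks how many random half-spaces have a common point in the discrete cube. Its capacity at margin zero was predicted in [7] and established in [8]–[10]. For Gaussian half-spaces, Li, Schramm and Zhou [11] found the asymptotics of the capacity as the margin tends to $-\infty$ and, using an upper bound of Stojnic, as it tends to $+\infty$. Our two constants are the counterparts of theirs, but do not follow from their theorems. There the dimension grows first, so the number of constraints is linear in the dimension. Here it ranges from a constant to an exponential, and the constraints are coupled through the other rows of the database. For uniform entries they are not half-spaces at all. We take from [11] the idea of rounding a linear program by discrepancy methods, and from [12]–[14] the idea of adding constraints one at a time.

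Section II sets up the model. Section III states the two theorems and constructs the deletion patterns. Section IV proves the upper bounds on $k^*$, and Section V concludes. Longer proofs of lemmas are in the Appendix.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, $\bar a=1-a$ and $a^+=\max\{a,0\}$. The binary entropy and divergence are $H_b$ and $D(\cdot\|\cdot)$. We put $\varphi_\delta=\varphi(\Phi^{-1}(\delta))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The restriction of a row $x$ to the columns in $S$ is $x(S)$. "Whp" means with probability tending to one, and $o_P$ refers to convergence in probability. The positive constants $c,c',C$ may change from line to line. They may depend on the model, including the sequence $(m_n)$, and on fixed auxiliary parameters, but not on $n$. Inequalities are claimed for large $n$.

## II. Problem Formulation

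Definitions 1 and 2 describe the model of [6].

**Definition 1. (Unlabeled Database)** The matrix $\mathbf D^{(1)}$ has $m=m_n$ rows $X_1,\dots,X_m$ and $n$ columns. Its entries are i.i.d. with a fixed distribution $p$ of full support on a finite alphabet $\mathfrak X$, where $|\mathfrak X|\ge2$. We assume that the *growth rate* $R=\lim\frac1n\ln m$ exists and lies in $(0,\infty)$.

For $X\sim p$, let $H=H(X)$ and $V=\operatorname{Var}(\ln p(X))$. Thus $V=0$ exactly when $p$ is uniform. Let $\hat q=\sum_xp(x)^2$ and $p_{\min}=\min_xp(x)$. For a word $y$ we write $p(y)=\prod_jp(y_j)$.

**Definition 2. (Adversary, Pattern)** Fix a budget $\delta\in(0,1)$ and let $K=n-\lfloor n\delta\rfloor$. A *pattern* is a set $S\subseteq[n]$ of $K$ retained columns, and $\mathcal S$ is the set of all patterns. The adversary sees $\mathbf D^{(1)}$ and chooses $S$. The released database $\mathbf D^{(2)}$ consists of the words $X_u(S)$, shuffled by an independent uniform permutation.

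Note that $\ln|\mathcal S|=nH_b(\delta)+o(n)$.

**Definition 3. (Hidden User)** User $u$ is *hidden* by $S$ if $X_u(S)=X_v(S)$ for some $v\ne u$.

This notion captures the failure of matching. Every scheme mismatches a hidden user with conditional probability at least $1/2$, because equal released rows are exchangeable. Conversely, the column histograms of $\mathbf D^{(1)}$ are distinct whp when $R>0$ [6, Lemma 1]. On that event the scheme of [6] recovers $S$, however it was chosen, and matches every user who is not hidden. Deleting fewer columns never hides more users.

**Definition 4. (Hiding Number)** The *hiding number* $k^*$ is the largest $k\in\{0,\dots,m\}$ such that one pattern hides all of the users $1,\dots,k$.

Any other order of the users, chosen independently of the data, gives the same distribution.

**Definition 5. (Baseline Hiding Probability)** Let $\epsilon=\epsilon_n$ be the probability that a fixed pattern $S$ hides a fixed user, so that
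$$\bar\epsilon=\mathbb E\big[(1-p(X_1(S)))^{m-1}\big].\tag{1}$$

**Remark 1.** The adversary cannot change the overall fraction of hidden users. For a fixed $S$, changing one row changes their number by at most 2. By McDiarmid's inequality and a union bound, whp every pattern hides $\epsilon m\pm2\sqrt{mn}$ users. What the adversary can influence is *which* users are hidden, and $k^*$ measures this influence.

## III. Main Results and Achievability

In this paper, achievability refers to the adversary and means a lower bound on $k^*$.

**Theorem 1. (Hiding Number at and Above the Random Matching Capacity)** *Suppose that $R\ge\bar\delta H$ and*
$$\liminf_{n\to\infty}\tfrac1n\ln(m\bar\epsilon)>0.\tag{2}$$
*Let $\Lambda_n=k^*\ln(1/\epsilon)/n$. For every $\eta>0$, whp $\Lambda_n\le H_b(\delta)+\eta$. Moreover:*

*(a) If $p$ is uniform, or if $\epsilon\to1$, then $\Lambda_n\to H_b(\delta)$ in probability.*

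*(b) If $p$ is non-uniform and $\epsilon\to0$, then in probability*
$$\Lambda_n\to g(\delta)\triangleq\frac{\varphi(\Phi^{-1}(\delta))^2}{2(1-\delta)}.\tag{3}$$

*(c) If $p$ is non-uniform and $\epsilon$ has a limit in $(0,1)$, then whp $\Lambda_n\ge c$ for some $c>0$.*

For the lower rates, let $\pi_k=p(Z_1)\cdots p(Z_k)$, where $Z_1,\dots,Z_k$ are i.i.d. with law $p$, and define
$$C_k(\delta)=\frac1k\max_{z\ge1}\Big\{\bar\delta\ln z-\mathbb E\ln\big(1+(z-1)\pi_k\big)\Big\}.\tag{4}$$

**Theorem 2. (Thresholds for a Fixed Number of Users)** *There is an integer $b=b(p,\delta)\ge0$, equal to zero when $\delta<1-\hat q$, such that for every fixed $k\ge1$:*

- *if $R>C_k(\delta)$, then whp $k^*\ge k$;*
- *if $R<C_k(\delta)$, then whp $k^*<k+b$.*

*As $k\to\infty$,*
$$C_k(\delta)=\begin{cases}\bar\delta H-H_b(\delta)/k+O(|\mathfrak X|^{-k}),&p\text{ uniform},\\[2pt] \bar\delta H-\varphi_\delta\sqrt{V/k}+O(1/k),&p\text{ non-uniform}.\end{cases}\tag{5}$$
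*In particular, for every $R<\bar\delta H$, whp $k^*$ is at most a constant.*

We first compare these results with random deletions. The gap between the adversarial and random capacities found in [6] closes as the protected group grows. It closes like $1/k$ for uniform entries and like $1/\sqrt k$ for all others. If $\limsup\epsilon<1$, then (2) holds automatically, and the two theorems give $k^*=O(n)=O(\log m)$ whp.

When $\epsilon\to1$, a random pattern leaves on average $k\bar\epsilon$ members of a group of size $k$ identifiable. By Theorem 1(a), the adversary can hide the whole group until this average reaches $(1+o(1))\ln|\mathcal S|$, and no further.

The two constants satisfy $g(\delta)<H_b(\delta)$ (Appendix D). At $\delta=1/2$ they are $1/(2\pi)\approx0.159$ and $\ln2\approx0.693$. So in the regime $\epsilon\to0$, the constant drops by the same factor under every fixed departure from uniformity, however small.

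**Remark 2.** For non-uniform $p$, condition (2) holds whenever $\bar\delta H\le R<\bar\delta\ln(1/p_{\min})$ (Appendix D), and $\epsilon\to1$ whenever $R>\bar\delta H$. If $R>\bar\delta\ln(1/p_{\min})$, then (1) gives $m\bar\epsilon\to0$, so a fixed pattern hides everybody whp. For uniform $p$ and $R\ge\bar\delta H$, (2) reads $\limsup m/(KH|\mathfrak X|^K)<1$.

**Remark 3.** The error probability analysed in [6] is $\Pr(k^*\ge1)$, up to a vanishing term. Let $\delta<1-\hat q$. By Jensen's inequality,
$$C_1(\delta)\ge\max_{z\ge1}\{\bar\delta\ln z-\ln(1+(z-1)\hat q)\}=D(\delta\|1-\hat q),$$
and the inequality is strict for non-uniform $p$. Hence the formula of [6, Theorem 1] is exact for uniform $p$ and is otherwise only a lower bound on the capacity. The converse in [6] treats the Hamming distances from $X_1$ to the other rows as independent, whereas in general they are independent only given $X_1$. The expression $C_1(\delta)$ itself is the known exponent for approximate matches in a random codebook [15].

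Sections III-A and III-B prove achievability in Theorem 1(a) and (c). Section III-C treats Theorem 1(b), and Section III-D treats Theorem 2. The expansions (5) are proved in Appendix D.

### A. Regularity of the Crowd

Assume the hypotheses of Theorem 1 until the end of Section III-C. By the law of large numbers, $p(X_1(S))=e^{-KH+o_P(n)}$. Since $1-(1-a)^{m-1}\ge\frac12\min\{1,(m-1)a\}$ and $R\ge\bar\delta H$, it follows that $\epsilon=e^{-o(n)}$. By (2), $\bar\epsilon\ge1/m$.

For a fixed $\lambda\in(0,1)$, put
$$k=\lceil\lambda n/\ln(1/\epsilon)\rceil,\tag{6}$$
so that $k^*\ge k$ if and only if $\Lambda_n\ge\lambda$. Using $\ln(1/\epsilon)\ge\bar\epsilon$ and (2), we get
$$k\to\infty,\qquad k\ln(1/\epsilon)=\lambda n+o(n),\qquad k\le2n/\bar\epsilon\le e^{-cn}m.\tag{7}$$

We call rows $1,\dots,k$ *designated* and the other rows the *crowd*. A row $x$ is *exposed* under $S$ if no crowd row agrees with it on $S$. A designated user who is not exposed is hidden. Let $\Pr'$ and $\mathbb E'$ refer to a fresh row with law $p^n$, with the crowd held fixed.

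Given $\theta\in(0,1/4)$, two patterns are *far* if $|S\setminus S'|\ge\theta n$.

**Lemma 1. (Regularity of the Crowd)** *Fix $\theta$. There are $c>0$ and $\sigma\in(0,1]$, independent of $\lambda$ and with $\sigma=1$ for uniform $p$, such that whp the crowd has the following properties.*

*(i) For every $S$, every row $x$ exposed under $S$ has $p(x(S))\le n^2/m$.*

*(ii) For every $S$, the probability $\bar\epsilon_S=\Pr'(\text{exposed under }S)$ satisfies $|\bar\epsilon_S-\bar\epsilon|\le e^{-cn}\bar\epsilon$.*

*(iii) For all far $S,S'$, $\Pr'(\text{exposed under both})\le\bar\epsilon\,(\bar\epsilon^{\,\sigma}+e^{-cn})$.*

*Proof.* The proof is in Appendix A. ∎

Such a crowd is called *regular*. The next lemma controls how much of a large family of patterns one user can rule out.

**Lemma 2. (Effect of One User)** *Fix $\eta>0$, take $\theta$ with $H_b(2\theta)\le\eta/2$, and fix a regular crowd. Let $\mathcal F\subseteq\mathcal S$ with $|\mathcal F|\ge e^{\eta n}$. Let $Y$ be the fraction of $\mathcal F$ under which a fresh row is exposed, and let $L=-\ln(1-Y)\in[0,\infty]$. Then*
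$$|\mathbb E'Y-\bar\epsilon|\le e^{-cn}\bar\epsilon,\qquad\mathbb E'Y^2\le\bar\epsilon\,(\bar\epsilon^{\,\sigma}+e^{-cn}).\tag{8}$$
*If also $\liminf\epsilon>0$, then*
$$\Pr{}'(L\ge t)\le Ce^{-ct}\qquad\text{for }0\le t\le cn.\tag{9}$$
*The constants do not depend on $\lambda$, on $\mathcal F$, or on the regular crowd.*

*Proof.* The proof is in Appendix B. ∎

For non-uniform $p$, exposure is governed by a linear score. Put
$$\gamma(a)=\frac{\ln p(a)+H}{\sqrt V},\qquad G_x(S)=\sum_{j\in S}\gamma(x_j),\qquad\Delta=\frac{KH-\ln m}{\sqrt V},$$
and write $G_u$ for $G_{X_u}$. The variable $\gamma(X)$ is bounded, with mean 0 and variance 1, and
$$m\,p(x(S))=\exp\big(\sqrt V\,(G_x(S)-\Delta)\big).\tag{10}$$
By (1) and (10), for a fixed $S$ and every $s\ge0$,
$$\tfrac12\Pr(G_1(S)\ge\Delta)\le\epsilon\le\Pr(G_1(S)\ge\Delta-s)+e^{-s\sqrt V}.\tag{11}$$

### B. Successive Elimination of Patterns

*Proof of achievability in Theorem 1(a) and (c).* Fix $\eta\in(0,H_b(\delta)/3)$ and condition on a regular crowd. The adversary proceeds as follows.

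1. Start from $\mathcal F_0=\mathcal S$.
2. For $u=1,\dots,k$, obtain $\mathcal F_u$ from $\mathcal F_{u-1}$ by discarding the patterns under which $X_u$ is exposed.
3. Use any pattern in $\mathcal F_k$.

If $|\mathcal F_{u-1}|\ge e^{\eta n}$, let $Y_u$ be the fraction discarded in step $u$. Otherwise let $Y_u=0$. Put $L_u=-\ln(1-Y_u)$. The row $X_u$ is independent of the earlier steps, so Lemma 2 applies conditionally on them. It suffices to show that whp
$$\sum_{u\le k}L_u\le(H_b(\delta)-2\eta)n.\tag{12}$$
Indeed, (12) gives $|\mathcal F_u|\ge e^{\eta n}$ for every $u\le k$, by induction on $u$.

By passing to subsequences, we may assume that $\epsilon\to\epsilon_0\in[0,1]$. In the first two cases below, take $\lambda=H_b(\delta)-3\eta$.

*Case 1: $p$ is uniform and $\epsilon_0<1$.* Here $k=O(n)$. Since $\sigma=1$, (8) bounds the conditional variance of $Y_u$ by $3e^{-cn}$. By Chebyshev's inequality, whp $Y_u\le\bar\epsilon+e^{-cn/3}$ for all $u\le k$. As $\epsilon=e^{-o(n)}$, this gives $L_u\le\ln(1/\epsilon)+o(1)$ uniformly in $u$. By (7), the sum in (12) is at most $\lambda n+o(n)$.

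*Case 2: $\epsilon_0=1$.* Now $k$ may be exponential in $n$. Since $\bar\epsilon\ge e^{-O(n)}$, (8) gives $\mathbb E'Y^2\le2\bar\epsilon^{\,1+2a}$ for some constant $a>0$. For $\ln2\le t\le cn$, Markov's inequality and (9) yield
$$\Pr{}'(L\ge t)\le\min\{8\bar\epsilon^{\,1+2a},Ce^{-ct}\}\le C\bar\epsilon^{\,1+a}e^{-c't},$$
where the last step takes a weighted geometric mean. Since $k\bar\epsilon\le2n$, whp no $L_u$ reaches $cn$.

We have $L\ge Y$ always, and $L-Y\le Y^2$ when $Y\le1/2$. Integrating the tail bound over the remaining range gives
$$\mathbb E\sum_{u\le k}(L_u-Y_u)\mathbb 1_{\{L_u<cn\}}\le Ck\bar\epsilon^{\,1+a}=o(n).$$
Hence $\sum_uL_u=\sum_uY_u+o_P(n)$.

The conditional means of the $Y_u$ sum to at most $(1+o(1))k\bar\epsilon\le\lambda n+o(n)$. Their conditional variances sum to $o(n)$. Chebyshev's inequality for the centred martingale now gives (12).

Since $\eta$ is arbitrary, Cases 1 and 2 prove the lower bound in (a).

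*Case 3: $p$ is non-uniform and $0<\epsilon_0<1$.* Take $\eta=H_b(\delta)/4$. Again $k=O(n)$, so by (9) whp no $L_u$ reaches $cn$. Also by (9), the first two conditional moments of $\min\{L_u,cn\}$ are at most a constant $C$ that does not depend on $\lambda$. Thus $\sum_uL_u\le Ck+o_P(n)$. Since $k\sim\lambda n/\ln(1/\epsilon_0)$, (12) holds for a small enough $\lambda>0$. This proves (c). ∎

### C. Linear Programming and Rounding

For non-uniform entries and $\epsilon\to0$, the adversary instead looks for columns in which the designated users have unusually common values.

**Lemma 3. (Largest Common Score)** *Let $p$ be non-uniform, $k\to\infty$ and $k=o(n)$. Then both*
$$\max_{S\in\mathcal S}\min_{u\le k}G_u(S)\qquad\text{and}\qquad\max_{S\in\mathcal S}\frac1k\sum_{u\le k}G_u(S)$$
*equal $(\varphi_\delta+o_P(1))\,n/\sqrt k$.*

*Proof.* The proof is in Appendix C. ∎

*Proof of achievability in Theorem 1(b).* Since $\epsilon\to0$, (11) and the central limit theorem give $\Delta/\sqrt n\to\infty$. Since $R\ge\bar\delta H$, we also have $\Delta=o(n)$.

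The moderate deviation principle [16, Sec. 3.7] states that $\ln\Pr(G_1(S)\ge x)\sim-x^2/(2K)$ when $\sqrt n\ll x\ll n$. Apply it to both sides of (11), with $s=\Delta^2/(K\sqrt V)=o(\Delta)$. This gives $\ln(1/\epsilon)\sim\Delta^2/(2K)$. For $k$ as in (6) we therefore have $k=o(n)$ and
$$\Delta\sim\sqrt{2\bar\delta\lambda}\;n/\sqrt k.\tag{13}$$

Let $\lambda<g(\delta)$, which means $\sqrt{2\bar\delta\lambda}<\varphi_\delta$. By Lemma 3, whp some $S$ has $G_u(S)\ge(1+c)\Delta$ for all $u\le k$. Then (10) gives $p(X_u(S))>n^2/m$ for all these users. By Lemma 1(i), none of them is exposed. ∎

### D. A Fixed Number of Users

When $k$ is fixed, the adversary also gains at the exponential scale by choosing the partner rows jointly. We use a weighted second moment argument in the style of the mutual covering lemma [17].

*Proof of achievability in Theorem 2.* Let $R>C_k(\delta)$. For a column $x\in\mathfrak X^k$, let $P(\cdot|x)$ be the law of independent bits $B_u\sim\text{Bernoulli}(p(x_u))$, $u\in[k]$. For $z\ge1$, tilt this law towards the all-one vector:
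$$Q(\beta|x)=\frac{P(\beta|x)\,z^{\mathbb 1_{\{\beta=\mathbf 1\}}}}{1+(z-1)p(x)},\qquad\beta\in\{0,1\}^k.$$
Let $Z\sim p^k$ and $B\sim Q(\cdot|Z)$. The probability that $B=\mathbf 1$ and the conditional divergence of $Q$ from $P$ are
$$\alpha_z=\mathbb E\frac{z\pi_k}{1+(z-1)\pi_k},\qquad D_z=\alpha_z\ln z-\mathbb E\ln(1+(z-1)\pi_k).$$

The function $\alpha_z$ increases strictly to 1, and the objective in (4) has derivative $\bar\delta-\alpha_z$ with respect to $\ln z$. Its maximizer $z_0$ therefore satisfies $\alpha_{z_0}\ge\bar\delta$, with equality unless $z_0=1$. In both cases $D_{z_0}=kC_k(\delta)$. Choose $z$ slightly above $z_0$, and then $R'$, so that $\alpha_z>\bar\delta$ and $D_z/k<R'<R$.

For $A\subseteq[k]$, the conditional divergence between the marginals of $Q$ and $P$ on $A$ is
$$D_A=\sum_{u\in A}\mathbb E[-\ln P(B_u|Z_u)]-H(B_A|Z).$$
The pairs $(Z_u,B_u)$ are exchangeable, so Han's inequality [18, Ch. 17] gives $H(B_A|Z)\ge\frac{|A|}kH(B|Z)$. Hence $D_A\le|A|D_z/k<|A|R'$ for every nonempty $A$.

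Now condition on $X_1,\dots,X_k$, and extend $P$ and $Q$ to $k\times n$ binary arrays with independent columns. Let $\ell=Q/P$, and let $\ell_A$ be the likelihood ratio of the rows in $A$. Let $\mathcal G$ be the set of arrays that have at least $K$ all-one columns and satisfy $\ell_A\le e^{n|A|R'}$ for every $A$. By the law of large numbers, $Q(\mathcal G)\to1$ in probability.

Give the $k$ users disjoint lists of $m_1=\lfloor(m-k)/k\rfloor$ other rows. For a choice $v=(v_1,\dots,v_k)$ of one row from each list, let $B^v_{u,j}=\mathbb 1_{\{X_{v_u,j}=X_{u,j}\}}$. The array $B^v$ has law $P$. Put
$$T=m_1^{-k}\sum_v\ell(B^v)\mathbb 1_{\{B^v\in\mathcal G\}},\qquad\text{so that}\quad\mathbb ET=Q(\mathcal G).$$

The pairs $(v,v')$ that agree exactly on $A$ form a fraction at most $m_1^{-|A|}$ of all pairs. For such a pair, $\mathbb E[\ell(B^{v'})\mid B^v]=\ell_A(B^v)$. Therefore
$$\mathbb ET^2\le\sum_{A\subseteq[k]}m_1^{-|A|}e^{n|A|R'}=(1+e^{nR'}/m_1)^k\to1.$$
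It follows that $\Pr(T>0)\ge(\mathbb ET)^2/\mathbb ET^2\to1$ in probability. When $T>0$, some $B^v$ has $K$ all-one columns. Retaining these columns hides all $k$ users. ∎

## IV. Converse

We first prove the general upper bound, which completes Theorem 1(a).

*Proof of the bound $\Lambda_n\le H_b(\delta)+\eta$.* Take $\lambda\in(H_b(\delta),1)$ and $k$ as in (6), and condition on a regular crowd. An exposed designated user can be hidden only by another designated user, who is then exposed as well.

By Lemma 1, two given designated rows are equal and exposed under $S$ with probability at most $2\bar\epsilon n^2/m$. So the probability that some $S$ has $r$ disjoint pairs of this kind is at most
$$2^n\Big(\frac{2k^2\bar\epsilon n^2}m\Big)^r\le2^n\Big(\frac{8n^4}{m\bar\epsilon}\Big)^r.$$
By (2), this tends to zero for a large constant $r$. A class of $s\ge2$ equal words contains at least $s/3$ disjoint pairs. Thus, whp, any pattern that hides all $k$ users exposes fewer than $3r$ of them.

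For a fixed $S$, the number exposed is $\text{Binom}(k,\bar\epsilon_S)$, and $k\bar\epsilon_S\le4n$. Lemma 1(ii) and $\epsilon=e^{-o(n)}$ give $\ln(1-\bar\epsilon_S)=(1+o(1))\ln\epsilon$ uniformly in $S$. Hence, by (7), fewer than $3r$ users are exposed with probability at most
$$\sum_{i<3r}(4n)^i(1-\bar\epsilon_S)^{k-i}=e^{-\lambda n+o(n)}.$$
Since $\lambda>H_b(\delta)$, a union bound over $\mathcal S$ shows that whp $k^*<k$. ∎

The two remaining converses use the following observation.

**Lemma 4. (Collisions Among Designated Users)** *There is an integer $b=b(p,\delta)$ with the following property. If $l=O(n)$, then whp, under every pattern, at most $b$ of the first $l$ users share their retained word with another of these $l$ users. If $\delta<1-\hat q$, one can take $b=0$.*

*Proof.* If at least $3r$ users share their words, there are $r$ disjoint equal pairs. This happens for some pattern with probability at most $2^nl^{2r}\hat q^{\,rK}$. Choose $r$ with $\hat q^{\,r\bar\delta}<1/2$ and put $b=3r$. If $\hat q<\bar\delta$, two rows agree in $K$ or more columns with exponentially small probability, and a union bound over pairs gives $b=0$. ∎

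*Proof of the converse in Theorem 1(b).* Take $\lambda\in(g(\delta),1)$. By (13) and Lemma 3, whp $\sum_{u\le k}G_u(S)\le(1-c)k\Delta$ for every $S$. Condition on designated rows that satisfy this bound and the conclusion of Lemma 4.

Fix $S$, and let $U$ be the set of designated users whose word is not shared within $[k]$. Then $|U|\ge k-b$. To be hidden, these users need distinct partners in the crowd. By a union bound over the partners and (10), this has probability at most
$$\prod_{u\in U}m\,p(X_u(S))=\exp\Big(\sqrt V\sum_{u\in U}(G_u(S)-\Delta)\Big)\le\exp\big(-c\sqrt V\,k\Delta+O(n)\big).$$
The $O(n)$ term accounts for the at most $b$ omitted users. By (13), $k\Delta$ is of order $n\sqrt k$, and $k\to\infty$. The bound therefore survives a union over all patterns. ∎

*Proof of the converse in Theorem 2.* Let $R<C_k(\delta)$, and apply Lemma 4 with $l=k+b$. Outside an event of vanishing probability, $k^*\ge k+b$ implies that some $k$ of these $l$ users have distinct partners outside $[l]$, with all $k$ pairs agreeing on a common set of $K$ columns.

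There are boundedly many choices of the $k$ users. Fix one, condition on their rows, and let $\pi_{k,j}$ be the product of the probabilities of their entries in column $j$. For a given tuple of distinct partners, all pairs agree in column $j$ with probability $\pi_{k,j}$, independently over $j$. Let $z$ be the maximizer in (4). By the Chernoff bound, a suitable tuple exists with conditional probability at most
$$m^kz^{-K}\prod_{j\le n}\big(1+(z-1)\pi_{k,j}\big)=\exp\big(nk(R-C_k(\delta))+o_P(n)\big),$$
where the equality is the law of large numbers. This tends to zero in probability. ∎

## V. Conclusion

We have measured the advantage of adversarial over random column deletions by the number of designated users that one pattern can hide in a noiseless i.i.d. database. Below the random matching capacity this number is bounded. At and above it, under condition (2), the number is governed by $n/\ln(1/\epsilon)$. The leading constant is $H_b(\delta)$ for uniform entries or when $\epsilon\to1$, and $g(\delta)$ for non-uniform entries when $\epsilon\to0$. The advantage found in [6] thus extends to groups, but only to groups of logarithmic size unless random deletions already hide almost everybody.

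We have not determined the constant in Theorem 1(c), where (10) suggests a perceptron problem with a finite margin. We have also not treated the boundary of condition (2), or removed the additive constant $b$ when $\delta\ge1-\hat q$.

## References

[1] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE Symp. Security and Privacy*, 2008.

[2] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," *ISIT*, 2018.

[3] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," *ISIT*, 2019.

[4] S. Bakirtas and E. Erkip, "Matching of Markov databases under random column repetitions," arXiv:2202.01730.

[5] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," *IEEE Trans. Inf. Theory*, vol. 70, no. 6, 2024; arXiv:2301.06796.

[6] S. Bakirtas and E. Erkip, "Database matching under adversarial column deletions," *ITW*, 2023; arXiv:2212.07090.

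[7] W. Krauth and M. Mézard, "Storage capacity of memory networks with binary couplings," *J. Physique*, vol. 50, 1989.

[8] J. Ding and N. Sun, "Capacity lower bound for the Ising perceptron," *STOC*, 2019.

[9] B. Huang, "Capacity threshold for the Ising perceptron," *FOCS*, 2024.

[10] Y. Shmalo, "The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions," arXiv:2607.11010.

[11] S. Li, T. Schramm and K. Zhou, "Discrepancy algorithms for the binary perceptron," *STOC*, 2025; arXiv:2408.00796.

[12] M. Talagrand, "Intersecting random half cubes," *Random Struct. Algorithms*, vol. 15, 1999.

[13] C. Xu, "Sharp threshold for the Ising perceptron model," *Ann. Probab.*, vol. 49, 2021.

[14] S. Nakajima and N. Sun, "Sharp threshold sequence and universality for Ising perceptron models," *SODA*, 2023.

[15] A. Dembo and I. Kontoyiannis, "Source coding, large deviations, and approximate pattern matching," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

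[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[17] A. El Gamal and E. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[18] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, 1998.

[20] D. McAllester and L. Ortiz, "Concentration inequalities for the missing mass and for histogram rule error," *J. Mach. Learn. Res.*, vol. 4, 2003.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[22] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[23] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

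[24] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

[25] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[26] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

## Appendix

### A. Proof of Lemma 1

Call a word $y\in\mathfrak X^K$ *light* if $p(y)\le n^2/m$, and *heavy* otherwise. For a fixed $S$, let $\xi_y$ indicate that no crowd row equals $y$ on $S$. Its mean is $f(y)=(1-p(y))^{m-k}$. The variables $\xi_y$ are negatively associated, so the Chernoff and Hoeffding bounds for independent variables apply to their nonnegative weighted sums [19]. This is a standard way to control a missing mass [20].

*(i)* By (7), a heavy word has $f(y)\le e^{-n^2/2}$. A union bound over at most $(2|\mathfrak X|)^n$ pairs $(S,y)$ proves the claim.

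*(ii)* Let $\nu=\sum_yp(y)f(y)$. Heavy words contribute at most $e^{-n^2/2}$ to $\nu$ and to (1), whereas $\bar\epsilon\ge e^{-O(n)}$. For light words, (7) gives
$$1\le\frac{f(y)}{(1-p(y))^{m-1}}\le(1-n^2/m)^{-k}\le1+e^{-cn}.$$
So both $\nu$ and its light part lie within $\bar\epsilon(1\pm e^{-cn})$.

On the event in (i), $\bar\epsilon_S$ equals $\sum_{y\text{ light}}p(y)\xi_y$. The terms of this sum lie in $[0,n^2/m]$. By the Chernoff bound, its relative deviation from its mean exceeds $\zeta=(m\bar\epsilon)^{-1/3}$ with probability at most $2\exp(-\zeta^2m\bar\epsilon/(4n^2))$. By (2), $\zeta$ is exponentially small and this probability is doubly exponentially small. A union bound over $S$ proves (ii).

*(iii)* Let $I=S\cap S'$ and $d=|S\setminus S'|\ge\theta n$. For $z\in\mathfrak X^I$, let $M_S(z)$ be the probability that a fresh row is exposed under $S$, given that it equals $z$ on $I$. Thus
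$$M_S(z)=\sum_{w\in\mathfrak X^d}p(w)\,\xi_{(z,w)}.$$
Its mean over the crowd is $\mu(z)=\sum_wp(w)f(z,w)$. Since $f$ is symmetric in its coordinates, $M_{S'}(z)$ has the same mean.

We have $\sum_wp(w)^2=\hat q^{\,d}$. Put $\zeta'=\hat q^{\,\theta n/3}$. By Hoeffding's inequality, $M_S(z)>\mu(z)+\zeta'$ has probability at most $\exp(-2/\zeta')$. So whp this happens for no triple $(S,S',z)$.

Given $z$, the two exposure events depend on disjoint entries of the fresh row and are independent. Averaging over $z$, their joint probability is
$$\mathbb E'[M_SM_{S'}]\le\mathbb E'[(\mu+\zeta')M_{S'}]\le\mathbb E'\mu^2+\zeta'(\nu+\bar\epsilon_{S'}).$$
It remains to show that $\mathbb E'\mu^2\le\nu^{1+\sigma}$. For uniform $p$, the function $\mu$ is the constant $\nu$, and $\sigma=1$ works.

In general, let $f=\sum_{A\subseteq[K]}f_A$ be the orthogonal (Efron–Stein) decomposition under $p^K$. By symmetry, $\|f_A\|_2$ depends only on $|A|$. Hence
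$$\mathbb E'\mu^2=\sum_{A\subseteq[K-d]}\|f_A\|_2^2=\sum_{A\subseteq[K]}\frac{\binom{K-d}{|A|}}{\binom K{|A|}}\|f_A\|_2^2\le\sum_{A\subseteq[K]}(1-\theta)^{|A|}\|f_A\|_2^2.$$
The general hypercontractivity theorem [21, Ch. 10] states that
$$\sum_A\rho^{2|A|}\|f_A\|_2^2\le\|f\|_{s/(s-1)}^2\qquad\text{if }s>2\text{ and }0\le\rho\le(s-1)^{-1/2}p_{\min}^{1/2-1/s}.$$
The bound on $\rho$ tends to 1 as $s\downarrow2$, so we can fix $s>2$ for which $\rho=\sqrt{1-\theta}$ is allowed. Since $0\le f\le1$, the right side is at most $\nu^{2-2/s}$. Take $\sigma=1-2/s$. ∎

### B. Proof of Lemma 2

At most $e^{nH_b(2\theta)}$ patterns fail to be far from a given pattern. So two independent uniform members of $\mathcal F$ are far except with probability $e^{-\eta n/2}$. Averaging Lemma 1(ii) over $\mathcal F$ gives the first bound in (8). For the second, use Lemma 1(iii) on far pairs and the bound $2\bar\epsilon$ on the others.

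It suffices to prove (9) for $t$ above a large constant. If $p$ is uniform, (8) bounds the variance of $Y$ by $3e^{-cn}$. Chebyshev's inequality then gives $\Pr'(1-Y\le\epsilon/2)\le Ce^{-cn}$, which implies (9).

Let $p$ be non-uniform. Since $\liminf\epsilon>0$, (11) with $s=\sqrt n$ and Chebyshev's inequality give $\Delta\le C\sqrt n$. By Lemma 1(i) and (10), a row $x$ exposed under $S$ therefore has $G_x(S)\le C\sqrt n$.

Let $S_1,\dots,S_r$ be pairwise far, with $2\le r\le e^n$. For a fresh row $x$, put $M=\max_iG_x(S_i)$. We bound $\mathbb E'M$ from below by comparison with random signs.

Let $\Gamma=\max_a|\gamma(a)|$. Independently for each $j$, draw a sign $\chi_j$ with conditional mean $\gamma(x_j)/\Gamma$. These signs are independent and uniform, and $\mathbb E[\gamma(x_j)\mid\chi_j]=\chi_j/\Gamma$. By Jensen's inequality,
$$\mathbb E'M\ge\Gamma^{-1}\,\mathbb E\max_i\sum_{j\in S_i}\chi_j.$$

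Sudakov minoration for Bernoulli processes [22, Ch. 5] states that if $t_1,\dots,t_r\in[-1,1]^n$ are at pairwise Euclidean distance at least $a$, then $\mathbb E\max_i\langle t_i,\chi\rangle\ge c\min\{a\sqrt{\ln r},a^2\}$. With $a=\sqrt{2\theta n}$, this gives $\mathbb E'M\ge c\sqrt{n\ln r}$.

The variable $M$ is a convex $\sqrt n$-Lipschitz function of the independent bounded variables $\gamma(x_j)$. Talagrand's concentration inequality [23, Ch. 7] gives $\Pr'(|M-\mathbb E'M|\ge s)\le Ce^{-cs^2/n}$. Consequently, for $r$ above a constant, the fresh row is exposed under all of $S_1,\dots,S_r$ with probability at most $Cr^{-c}$.

Finally, draw $S_1,\dots,S_r$ independently and uniformly from $\mathcal F$. Then
$$\mathbb E'Y^r=\Pr(\text{exposed under all }S_i)\le r^2e^{-\eta n/2}+Cr^{-c}.$$
Take $r=\lceil e^t\rceil$ with $t\le\eta n/8$. The right side is then at most $Ce^{-ct}$. On the event $L\ge t$ we have $Y^r\ge(1-e^{-t})^{2e^t}\ge1/16$. Markov's inequality gives (9). ∎

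### C. Proof of Lemma 3

Let $\gamma_j=(\gamma(X_{u,j}))_{u\le k}\in\mathbb R^k$, and relax the set of patterns to
$$\mathcal P=\Big\{s\in[0,1]^n:\sum_js_j=\bar\delta n\Big\}.$$
For $w\in\mathbb R^k$ and $t\in\mathbb R$, define
$$F_n(w,t)=\bar\delta nt+\sum_{j\le n}(\langle w,\gamma_j\rangle-t)^+,\qquad F(w,t)=\tfrac1n\mathbb EF_n(w,t).$$
Linear programming duality gives
$$\max_{s\in\mathcal P}\sum_js_j\langle w,\gamma_j\rangle=\min_tF_n(w,t).\tag{14}$$

*Step 1: uniform approximation.* The variable $W=\langle w,\gamma_1\rangle$ has mean zero, so
$$F(w,t)=\mathbb E\big[\bar\delta(t-W)^++\delta(W-t)^+\big]\ge\min\{\delta,\bar\delta\}\,\mathbb E|W-t|.$$
Now $\mathbb E(W-t)^2=\|(w,t)\|_2^2$ and $\mathbb E(W-t)^4\le C\|(w,t)\|_2^4$. Hölder's inequality gives $F(w,t)\ge c\|(w,t)\|_2$, with $c$ independent of $k$.

By symmetrization and contraction [23, Ch. 11], with independent uniform signs $\chi_j$,
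$$\mathbb E\sup_{\|(w,t)\|_2\le1}|F_n-nF|\le4\,\mathbb E\Big\|\sum_j\chi_j(\gamma_j,-1)\Big\|_2\le4\sqrt{n(k+1)}=o(n).$$
Both functions are positively homogeneous. Hence $F_n=(1+o_P(1))\,nF$ uniformly in $(w,t)$.

*Step 2: value of the relaxation.* Put $A_k=\min_tF(\mathbf 1,t)$. The $L^1$ Wasserstein distance between $\langle\mathbf 1,\gamma_1\rangle/\sqrt k$ and a standard normal variable $N$ is $O(k^{-1/2})$ [24]. Therefore
$$A_k=\sqrt k\,\min_t\{\bar\delta t+\mathbb E(N-t)^+\}+O(1)=\varphi_\delta\sqrt k+O(1),\tag{15}$$
where the minimum is attained at $t=\Phi^{-1}(\delta)$.

By the minimax theorem and (14), $\max_{s\in\mathcal P}\min_u\sum_js_j\gamma(X_{u,j})$ is the minimum of $F_n(w,t)$ over all $t$ and all probability vectors $w$. The function $F$ is convex and symmetric in the coordinates of $w$. So its minimum over this set is attained at $w=\mathbf 1/k$ and equals $A_k/k$. By Step 1, the relaxed value is $(\varphi_\delta+o_P(1))n/\sqrt k$.

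For $S\in\mathcal S$, the vector $(\bar\delta n/K)\mathbb 1_S$ lies in $\mathcal P$. Using (14) with $w=\mathbf 1/k$, we also get
$$\max_S\frac1k\sum_uG_u(S)\le(\varphi_\delta+o_P(1))\,n/\sqrt k.$$

*Step 3: rounding.* Take an optimal $s\in\mathcal P$. The points of $\mathcal P$ with the same $k$ scores form a polytope, and any vertex of it has at most $k+1$ fractional coordinates.

The theorems of Spencer [25] and of Lovász, Spencer and Vesztergombi [26] together give the following. Let $\mathbf M$ have at most $l$ rows, at most $l$ columns, and entries in $[-1,1]$. Then every vector $y$ with entries in $[0,1]$ has a rounding $y'$ with entries in $\{0,1\}$ such that $\|\mathbf M(y-y')\|_\infty\le C\sqrt l$.

Apply this, after rescaling, to the columns $(\gamma_j,1)$ at the fractional coordinates. Every score and the total weight change by $O(\sqrt k)$. Changing another $O(\sqrt k)$ coordinates makes the weight exactly $K$. We obtain a pattern whose smallest score is within $O(\sqrt k)=o(n/\sqrt k)$ of the relaxed value. Since a minimum is at most an average, both claims follow. ∎

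### D. Remaining Computations

*The expansions (5).* Let $p$ be uniform, and take $k$ large enough that $|\mathfrak X|^{-k}\le\bar\delta$. Then (4) gives
$$kC_k(\delta)=D(\delta\|1-|\mathfrak X|^{-k})=k\bar\delta H-H_b(\delta)-\delta\ln(1-|\mathfrak X|^{-k}).$$

Let $p$ be non-uniform and put $\tau=\ln z$. The quantity $\ln(1+(z-1)\pi_k)$ differs from $(\tau+\ln\pi_k)^+$ by at most $\ln2$. Hence
$$kC_k(\delta)=\max_\tau\{\bar\delta\tau-\mathbb E(\tau+\ln\pi_k)^+\}+O(1).$$
Negative $\tau$ may be included here, since they give negative values. Substitute $\tau=kH-t\sqrt V$ and $\ln\pi_k=-kH+\sqrt V\sum_u\gamma(Z_u)$. The maximum becomes $k\bar\delta H-\sqrt VA_k$, and (15) gives (5).

*The inequality $g(\delta)<H_b(\delta)$.* Let $a=\mathbb E[N\mid N>\Phi^{-1}(\delta)]=\varphi_\delta/\bar\delta$. By Jensen's inequality, $\bar\delta e^{a^2}\le\mathbb Ee^{aN}=e^{a^2/2}$. Thus $g(\delta)=\bar\delta a^2/2\le\bar\delta\ln(1/\bar\delta)<H_b(\delta)$.

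*The range of (2).* Let $p$ be non-uniform and $\bar\delta H\le R<\bar\delta\ln(1/p_{\min})$. Let $p_a$ be the mixture of $p$, with weight $\bar a$, and a point mass at a least likely symbol, with weight $a$. Words in $\mathfrak X^K$ whose type tends to $p_a$ have probability $e^{-nr(a)+o(n)}$, where
$$r(a)=\bar\delta\,\big(\bar aH+a\ln(1/p_{\min})\big).$$
The function $r$ is strictly increasing, and $r(a_0)=R$ for some $a_0\in[0,1)$. For $a>a_0$, these words contribute $\exp\big(n(\bar\delta H(p_a)+R-r(a))+o(n)\big)$ to $m\bar\epsilon$. Since $H(p_{a_0})>0$, the exponent is positive for $a$ close to $a_0$. ∎
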